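# Characterization of the Sets Where Metric Subregularity Fails: Subdifferentials and Monotone Operators

Claude

*Autonomous unpublished manuscript*

The subdifferential of a convex function may be metrically subregular at one minimizer and not at another. Given the solution set $S$, a closed convex subset of a separable Hilbert space, we determine which nonempty subsets of $S$ can be the set of failure. If $S$ has nonempty relative interior, they are exactly the upper limits of sequences of facets of $S$. For maximal monotone operators, with no interior assumption, they are exactly the upper limits of sequences of faces generated by boundary points. When $S$ has nonempty relative interior and lies in a closed hyperplane, we also obtain two quantitative results on the relative interior: a sharp Harnack inequality for the subregularity modulus of a maximal monotone operator, and a characterization of the functions that occur as the best constant of quadratic growth.

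*Keywords:* Subdifferential, maximal monotone operator, metric subregularity, quadratic growth, face, Hilbert metric

*2020 Mathematics Subject Classification:* 49J52, 49J53, 47H05, 52A07

## 1. Introduction

Let $H$ be a separable real Hilbert space, and write $\Gamma(H)$ for the class of proper lower semicontinuous convex functions on $H$. Aragón Artacho and Geoffroy, localizing a theorem of Zhang and Treiman [13], proved the following result.

**Theorem 1.1 ([1, Theorem 3.3]).** *Let $f\in\Gamma(H)$, $\bar v\in\partial f(\bar x)$ and $S=(\partial f)^{-1}(\bar v)$. Metric subregularity of $\partial f$ at $\bar x$ for $\bar v$ is equivalent to the existence of $c>0$ such that*
$$f(x)\ge f(\bar x)+\langle\bar v,x-\bar x\rangle+c\,d^2(x,S)\quad\text{for all }x\text{ near }\bar x.\tag{1}$$

The right-hand side of (1) is the same for every $\bar x\in S$. Only the place where the inequality is required changes. We ask how much this choice matters: *at which points of a given solution set can subregularity fail, and how can the constants vary from one solution to another?* The question is void for the other pointwise properties studied in [1], namely strong subregularity and (strong) metric regularity, since they force $S$ to be a singleton.

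Theorem 1.1 has been extended to Banach spaces [2] and, in part, to nonconvex functions [7, 9]. Subregularity is also a standard hypothesis for linear convergence of proximal methods [8, 10], where it is needed at a limit point that is not known in advance. The choice of solution does matter: Ding, Lu and Yang [6, Section 4.2.1] give a conic program whose optimality system is subregular at one solution and not at another.

The closest earlier work we know concerns global linear error bounds for convex functions. Their dual characterizations need only be verified, with a common constant, on a subset generating the solution set; see Burke and Deng [5] and also Zheng and Ng [14]. Those results do not describe where a local bound can fail, and they do not apply to monotone operators. To our knowledge, the question above has not been treated for either class.

We show that subdifferentials fail along *facets*, while maximal monotone operators fail along *faces*. More precisely, the nonempty sets of failure are the upper limits of facets in the first case, provided that $S$ has nonempty relative interior (Theorem 3.3). In the second case they are the upper limits of faces generated by boundary points, for every $S$ (Theorem 3.7). For example, if $S=[0,1]^n$, a subdifferential that is subregular at two opposite vertices is subregular throughout $S$, whereas a maximal monotone operator can fail at exactly one of the $2^n$ vertices. For subdifferentials and sets without relative interior we obtain a less explicit criterion, which still involves only $S$ (Proposition 3.2).

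The same distinction appears in the constants. Suppose that $S$ has nonempty relative interior and lies in a closed hyperplane. The moduli of a maximal monotone operator at two relative interior points with cross-ratio $R$ differ at most by the factor $(\sqrt R+\sqrt{R-1})^2$, which is optimal for every pair of points (Theorem 3.8). The best constants in (1) obey an inequality governed by the Funk metric, and on the relative interior they are subject to no other restriction (Theorem 3.9).

Section 2 collects definitions and standard tools. Section 3 contains the results and their proofs, and ends with the case of a polytope.

## 2. Background material

We write $\mathbb B$ for the closed unit ball and $\mathbb B_r(a)=a+r\mathbb B$. Throughout, $S$ is a nonempty closed convex set different from $H$, $P$ is the projection onto $S$, $d(x)=\|x-Px\|$, and $N_S(q)$ is the normal cone at $q$. The boundary $\operatorname{bd}S$ is taken in $H$. Limits and cluster points refer to the norm topology unless stated otherwise. The *upper limit* of a sequence of sets is the closed set
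$$\operatorname{Limsup}F_k=\{z\in H\mid \liminf_k d(z,F_k)=0\}.$$

Subtracting an affine function from $f$ reduces (1) to the case $\bar v=0$, $f(\bar x)=0$. We therefore consider the class $\Gamma_S$ of nonnegative $f\in\Gamma(H)$ with $f^{-1}(0)=S$, and the class $\mathcal M_S$ of maximal monotone operators $A:H\rightrightarrows H$ with $A^{-1}(0)=S$. If $f\in\Gamma_S$, then $\partial f\in\mathcal M_S$.

**Definition 2.1.** An operator $A\in\mathcal M_S$ is *metrically subregular* at $s\in S$ (for $0$) if there is $\kappa>0$ such that $d(x)\le\kappa\|v\|$ for all $x$ near $s$ and all $v\in A(x)$. The infimum of these constants is the *modulus* $\kappa_A(s)\in[0,\infty]$. The *singular set* of $A$ is the closed set
$$\Sigma(A)=\{s\in S\mid\kappa_A(s)=\infty\}.$$

This agrees with the definition in [1], by [1, Remark 3.4]. For $f\in\Gamma_S$ and $s\in\operatorname{bd}S$, the reciprocal of the supremum of the constants $c$ in (1) is
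$$\gamma_f(s)=\limsup_{x\to s,\ x\notin S}\frac{d(x)^2}{f(x)}.$$
By Theorem 1.1, $\Sigma(\partial f)$ consists of the boundary points where $\gamma_f=\infty$. In fact $\kappa_{\partial f}\le\gamma_f\le4\kappa_{\partial f}$, see [2, Theorem 2.1].

**Definition 2.2.** The *face generated by* $p\in S$ is
$$F(p)=\{q\in S\mid p\in\theta q+(1-\theta)S\text{ for some }\theta\in(0,1)\}.$$

We have $p\in F(p)$, and $F(q)\subset F(p)$ whenever $q\in F(p)$. If $p\in\operatorname{bd}S$, then $F(p)\subset\operatorname{bd}S$. A linear functional that attains its maximum over $S$ at $p$ does so at every point of $F(p)$.

The relative interior $\operatorname{ri}S$ is the interior of $S$ in its closed affine hull. It is always nonempty in finite dimensions. Whenever it is nonempty, we place the origin in it, denote by $L$ the closed span of $S$, and fix $r>0$ with $L\cap r\mathbb B\subset S$. The Minkowski functional $g:L\to\mathbb R$ of $S$ is then the support function of
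$$S^\circ=\{w\in L\mid\langle w,q\rangle\le1\text{ for all }q\in S\}\subset r^{-1}\mathbb B.$$

**Definition 2.3.** Suppose that $\operatorname{ri}S\ne\emptyset$. A point $p\in L$ with $g(p)=1$ is *smooth* if $g$ is Fréchet differentiable at $p$. The *facets* of $S$ are the sets $\{q\in S\mid\langle\nabla g(p),q\rangle=1\}$ with $p$ smooth, together with $S$ itself if $L\ne H$.

For a full-dimensional polytope these are the usual facets. For a ball they are the boundary singletons. We shall use two classical facts, see [12, Chapters 2 and 5]. By Asplund's theorem, $g$ is Fréchet differentiable on a dense subset of $L$. By Šmulyan's lemma, at a smooth point $p$,
$$w_i\in S^\circ,\quad\langle w_i,p\rangle\to1\quad\Longrightarrow\quad\|w_i-\nabla g(p)\|\to0.\tag{2}$$

**Definition 2.4.** For $s,s'\in\operatorname{ri}S$, let
$$m(s,s')=\sup\{\lambda\in(0,1)\mid s'\in\lambda s+(1-\lambda)S\},\qquad R(s,s')=\frac1{m(s,s')\,m(s',s)}.$$

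If the ray from $s$ through $s'$ leaves $S$ at $q$, then $m(s,s')=\|q-s'\|/\|q-s\|$. Otherwise $m(s,s')=1$. Thus $R\ge 1$ is a cross-ratio, $-\log m$ is the Funk metric, and $\frac12\log R$ is the Hilbert metric [11]. Both $m(s,s')$ and $m(s',s)$ tend to $1$ as $s'\to s$.

Finally, we recall some facts on monotone operators, see [3]. Every monotone operator has a maximal monotone extension. If $A$ is maximal monotone, then $I+tA$ is onto for all $t>0$ (Minty). A continuous monotone map defined on all of $H$ is maximal monotone, and so is its sum with any maximal monotone operator. A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$ (Kirszbraun).

The map
$$A_0(x)=\frac{d(x)}{1+d(x)}\,(x-Px)$$
is Lipschitz. It is monotone, being the gradient of the convex function $x\mapsto\int_0^{d(x)}t^2/(1+t)\,dt$. Moreover, $\|A_0(x)\|\le d(x)^2$, and $\langle A_0(x),x-Px\rangle>0$ outside $S$. Consequently,
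$$B\text{ maximal monotone},\quad S\subset B^{-1}(0)\quad\Longrightarrow\quad A_0+B\in\mathcal M_S.\tag{3}$$

## 3. Characterization of singular sets and moduli

We start with an elementary estimate. Let $x\in H$, $q\in S$, $u\in N_S(q)\cap\mathbb B$, $\lambda\in(0,1]$ and $a=\lambda x+(1-\lambda)q$. Then
$$d(a)\ge\lambda\langle u,x-q\rangle,\qquad f(a)\le\lambda f(x)\quad\text{for all }f\in\Gamma_S.\tag{4}$$

Since $H$ is separable, every nonempty closed set is the set of cluster points of a sequence of its own elements. This gives the following lemma, which prepares both constructions of singular sets.

**Lemma 3.1.** *Let $F_k\subset S$ and $N=\operatorname{Limsup}F_k\ne\emptyset$. After passing to a subsequence with the same upper limit, one can find*

*(i) points $z_k\in F_k$ whose set of cluster points is $N$;*

*(ii) at most countably many sets $C_j=S\cap B_j$ $(j=1,2,\dots)$, each meeting only finitely many $F_k$, where the $B_j$ are closed balls centered in $S$ whose interiors cover $S\setminus N$.*

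*In particular, each index $j$ belongs to $J_k:=\{j\le k\mid C_j\cap F_k=\emptyset\}$ for all large $k$.*

**Proof.** Take $s_i\in N$ with cluster set $N$, and increasing indices $k_i$ with $d(s_i,F_{k_i})<1/i$. This gives (i). Every point of $S\setminus N$ is the center of a ball meeting only finitely many $F_k$, so (ii) follows from the Lindelöf property. □

We treat subdifferentials first. For a nonempty set $C\subset S$, put
$$h_C(x)=\sup\{\langle u,x-q\rangle\mid q\in C,\ u\in N_S(q)\cap\mathbb B\}.$$
This function measures how far $x$ lies beyond the hyperplanes supporting $S$ at points of $C$. It is convex and Lipschitz, $0\le h_C\le d$, and $h_C(x)=d(x)$ whenever $Px\in C$.

**Proposition 3.2.** *A nonempty set $N\subset S$ equals $\Sigma(\partial f)$ for some $f\in\Gamma_S$ if and only if it is the cluster set of a sequence $x_k\notin S$ such that $d(x_k)\to0$ and every point of $S\setminus N$ has a neighborhood $C$ in $S$ with $h_C(x_k)/d(x_k)\to0$. In that case $f$ can be chosen finite and continuous.*

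**Proof.** Let $N=\Sigma(\partial f)$. Take $s_k\in N$ with cluster set $N$, and set $\lambda_k=1/(k(1+\|s_k\|))$. Choose $x_k\notin S$ with
$$\|x_k-s_k\|\le1/k,\qquad f(x_k)\le\lambda_kd(x_k)^2/k.$$
If $z\in S\setminus N$, then $f\ge cd^2$ on $\mathbb B_{2\rho}(z)$ for some $c,\rho>0$. Put $C=S\cap\mathbb B_\rho(z)$. For large $k$, the set $\lambda_kx_k+(1-\lambda_k)C$ lies in $\mathbb B_{2\rho}(z)$. Hence (4) gives $c\lambda_k^2h_C(x_k)^2\le\lambda_kf(x_k)$, and so $h_C(x_k)^2\le d(x_k)^2/(ck)$.

Conversely, cover $S\setminus N$ by at most countably many relatively open sets $C_j$ with $h_{C_j}(x_k)/d(x_k)\to0$, and define
$$f=d^3+\sum_j2^{-j}h_{C_j}^2.$$
This is a continuous member of $\Gamma_S$, and $f\ge2^{-j}d^2$ near each point of $C_j$. By dominated convergence, $f(x_k)/d(x_k)^2\to0$. Thus $\Sigma(\partial f)=N$. □

When $S$ has a relative interior point, the singular sets can be read off from its facets.

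**Theorem 3.3.** *Suppose that $\operatorname{ri}S\ne\emptyset$. A nonempty set $N\subset S$ equals $\Sigma(\partial f)$ for some $f\in\Gamma_S$ if and only if $N=\operatorname{Limsup}F_k$ for some sequence $(F_k)$ of facets of $S$.*

**Proof.** Let $N=\Sigma(\partial f)$. We claim that for every $s\in N$ and $\varepsilon>0$ there are a facet $F$, a unit vector $u$ normal to $S$ at every point of $F$, and points $p\in F$, $x\in H$ such that
$$p,x\in\mathbb B_\varepsilon(s),\qquad\langle u,x-p\rangle>0,\qquad f(x)\le\varepsilon\langle u,x-p\rangle^2.\tag{5}$$

There are points $x\notin S$ for which both $\|x-s\|$ and $f(x)/d(x)^2$ are arbitrarily small. We may assume that $g$ is Fréchet differentiable at the orthogonal projection $y$ of $x$ onto $L$. Indeed, replacing $x$ by $(1-t)x+tb$, with $b\in L\cap r\mathbb B$ and $t>0$ small, does not increase $f$ and moves $x$ arbitrarily little. The projections of these points fill a ball of $L$, so Asplund's theorem applies.

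If $\|x-y\|\ge d(x)/2$, then $L\ne H$. We take $F=S$, $p=s$ and $u=(x-y)/\|x-y\|$, so that $\langle u,x-p\rangle\ge d(x)/2$.

Otherwise $d(y)\ge d(x)/2$, and $g(y)>1$. The point $p=y/g(y)$ is smooth by homogeneity. Let $w=\nabla g(p)\in S^\circ$, let $F$ be the corresponding facet, and put $u=w/\|w\|$. Since $g$ is $r^{-1}$-Lipschitz,
$$d(y)\le\|y-p\|\le\|x\|(g(y)-1)\le\|x\|\,d(y)/r,$$
and therefore
$$\langle u,x-p\rangle=\frac{g(y)-1}{\|w\|}\ge\frac{r\,d(x)}{2\|x\|}.$$
In both cases, as $x\to s$, the point $p$ tends to $s$ and $\langle u,x-p\rangle/d(x)$ stays bounded away from zero. This proves the claim.

Now take $s_k\in N$ with cluster set $N$, and set $\lambda_k=1/(k(1+\|s_k\|))$. Apply (5) at $s_k$ with $\varepsilon=\lambda_k/k$, obtaining $F_k,u_k,p_k,x_k$. Clearly $N\subset\operatorname{Limsup}F_k$. For the reverse inclusion, suppose that $q_k\in F_k$ and $q_k\to q$ along a subsequence. Then $a_k=\lambda_kx_k+(1-\lambda_k)q_k\to q$. Since $\langle u_k,q_k\rangle=\langle u_k,p_k\rangle$, (4) and (5) yield
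$$d(a_k)\ge\lambda_k\langle u_k,x_k-p_k\rangle>0,\qquad f(a_k)\le d(a_k)^2/k.$$
Hence $q\in N$.

Conversely, let $N=\operatorname{Limsup}F_k$. If $F_k=S$ infinitely often, then $N=S=\operatorname{bd}S$ and we take $f=d^3$. Otherwise we may assume that each $F_k$ is defined by a smooth point $p_k$. Apply Lemma 3.1, and choose $\tilde p_k=t_kp_k+(1-t_k)z_k$ with $0<t_k\le1$ and $\|\tilde p_k-z_k\|\le1/k$. For fixed $k$ and $j\in J_k$, we show that
$$h_{C_j}((1+\delta)\tilde p_k)=0\quad\text{for all small }\delta>0.\tag{6}$$

If not, there are $\delta_i\downarrow0$, $q_i\in C_j$ and $w_i\in N_S(q_i)$ with $\langle w_i,(1+\delta_i)\tilde p_k-q_i\rangle>0$. Projecting $w_i$ onto $L$ and rescaling, which is possible because $0\in\operatorname{ri}S$, we may assume that $w_i\in S^\circ$ and $\langle w_i,q_i\rangle=1$. Then $\langle w_i,\tilde p_k\rangle\to1$. Since $\langle w_i,z_k\rangle\le1$, this forces $\langle w_i,p_k\rangle\to1$, and (2) gives $w_i\to\nabla g(p_k)$ in norm. Any weak cluster point of the bounded sequence $(q_i)$ then belongs to $C_j\cap F_k$, a contradiction.

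By (6), we can choose $x_k=(1+\delta_k)\tilde p_k\notin S$ within $2/k$ of $z_k$, with $h_{C_j}(x_k)=0$ for all $j\in J_k$. Proposition 3.2 completes the proof. □

**Remark 3.4.** Upper limits cannot be replaced by unions, even unions of faces. Let $D\subset\mathbb R^2$ be a closed disc with $0$ on its boundary, let $e=(0,0,1)$, and put
$$S=\{(z,t)\in\mathbb R^2\times[-1,1]\mid z\in(1-|t|)D\}.$$
For each boundary point $b\ne0$ of $D$, the segment from $(b,0)$ to $e$ is the contact set of the tangent plane at its midpoint, so it is a facet. Letting $b\to0$, we see that $[0,e]$ is the singular set of a subdifferential. It is only half of the edge $[-e,e]$.

For monotone operators there are no function values to use in (4). The substitute is the next lemma, which combines the transportation formula and the Brøndsted–Rockafellar property for enlargements of monotone operators (see [4]). We include its short proof.

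**Lemma 3.5.** *Let $A\in\mathcal M_S$, $v\in A(x)$, $q\in S$, $\lambda\in(0,1)$ and $t>0$. Put $E=\lambda(1-\lambda)\langle v,x-q\rangle\ge0$. There exist $x'$ and $v'\in A(x')$ such that*
$$\|x'-\lambda x-(1-\lambda)q\|\le\sqrt{tE},\qquad\|v'-\lambda v\|\le\sqrt{E/t}.$$

**Proof.** Let $a=\lambda x+(1-\lambda)q$. Minty's theorem gives $v'\in A(x')$ with $x'-a=-t(v'-\lambda v)$. By monotonicity,
$$0\le\lambda\langle v'-v,x'-x\rangle+(1-\lambda)\langle v',x'-q\rangle=\langle v'-\lambda v,x'-a\rangle+E=E-t\|v'-\lambda v\|^2.$$
Both estimates follow. □

To use this lemma we need a face on which $\langle v,x-q\rangle$ is small. One can be found by moving the base point slightly.

**Lemma 3.6.** *Let $\varphi$ be a continuous affine function, nonnegative on $S$, and let $p\in S$ satisfy $\varphi(p)\le1$. For any $M>1$ and $\rho>0$, there is $p'\in F(p)$ such that $\|p'-p\|\le\rho/(M-1)$ and $\varphi<M$ on $F(p')\cap\mathbb B_\rho(p)$.*

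**Proof.** The set $D=\{q\in S\cap\mathbb B_\rho(p)\mid\varphi(q)\ge M\}$ is convex and weakly compact. If it is empty, take $p'=p$. Otherwise, consider the set of $\theta\in[0,1]$ with $p\in\theta D+(1-\theta)S$. It contains $0$, and applying $\varphi$ shows that it lies in $[0,1/M]$. It is closed, because $D$ is weakly compact and $S$ is weakly closed.

Let $\theta$ be its largest element, and write $p=\theta q+(1-\theta)p'$ with $q\in D$, $p'\in S$. Then $p'\in F(p)$ and
$$\|p'-p\|=\frac{\theta}{1-\theta}\|p-q\|\le\frac\rho{M-1}.$$
If $F(p')$ met $D$, we would have $p'\in\varepsilon D+(1-\varepsilon)S$ for some $\varepsilon\in(0,1)$. By convexity of $D$, the number $\theta+(1-\theta)\varepsilon$ would then be admissible, contrary to maximality. □

**Theorem 3.7.** *A nonempty set $N\subset S$ equals $\Sigma(A)$ for some $A\in\mathcal M_S$ if and only if $N=\operatorname{Limsup}F(p_k)$ for some sequence $(p_k)$ in $\operatorname{bd}S$. In that case $A$ can be chosen single-valued and Lipschitz on $H$.*

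**Proof.** Let $N=\Sigma(A)$. Take $s_k\in N$ with cluster set $N$, and put
$$\rho_k=k+\|s_k\|,\qquad M_k=1+k\rho_k,\qquad\lambda_k=1/M_k.$$
Choose $x_k\notin S$ and $v_k\in A(x_k)$ such that, with $\delta_k=d(x_k)$,
$$\|x_k-s_k\|\le1/k,\qquad0<\|v_k\|\le\lambda_k^2\delta_k/k.$$
The affine function $q\mapsto\langle v_k,x_k-q\rangle/(\|v_k\|\delta_k)$ is nonnegative on $S$ by monotonicity, and is at most $1$ at $Px_k$. Lemma 3.6 gives $p_k\in F(Px_k)$ with $\|p_k-Px_k\|\le1/k$ and
$$\langle v_k,x_k-q\rangle\le\lambda_k\delta_k^2/k\quad\text{for all }q\in F(p_k)\cap\mathbb B_{\rho_k}(Px_k).\tag{7}$$
We have $p_k\in\operatorname{bd}S$ and $\|p_k-s_k\|\le2/k$, so $N\subset\operatorname{Limsup}F(p_k)$.

Suppose that $q_k\in F(p_k)$ and $q_k\to q$ along a subsequence. Then (7) applies to $q_k$ for large $k$, and $a_k=\lambda_kx_k+(1-\lambda_k)q_k\to q$. Since $q_k\in F(Px_k)$, the unit vector $(x_k-Px_k)/\delta_k$ is normal to $S$ at $q_k$ and orthogonal to $q_k-Px_k$. Thus $d(a_k)\ge\lambda_k\delta_k$ by (4). Lemma 3.5 with $t=1$ gives $v_k'\in A(x_k')$ such that
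$$\|x_k'-a_k\|\le\frac{\lambda_k\delta_k}{\sqrt k},\qquad\|v_k'\|\le\frac{2\lambda_k\delta_k}{\sqrt k}.$$
Hence $x_k'\to q$ and $d(x_k')/\|v_k'\|\ge(\sqrt k-1)/2$. Therefore $q\in N$.

For the converse, apply Lemma 3.1 to $F_k=F(p_k)$. Note that $z_k\in\operatorname{bd}S$ and $F(z_k)\subset F_k$. We construct $A$ in three steps.

*Step 1: points outside $S$.* For each $k$ there are $x_k\in\mathbb B_{1/k}(z_k)$, a unit vector $w_k$ and an arbitrarily small $\delta_k>0$ such that $\delta_k\le d(x_k)\le2\delta_k$ and
$$\langle w_k,x_k-q\rangle\ge\begin{cases}\delta_k&\text{for }q\in S,\\ 3k\delta_k&\text{for }q\in C_j,\ j\in J_k.\end{cases}\tag{8}$$
If $J_k$ is empty, take $x_k\notin S$ close to $z_k$, $\delta_k=d(x_k)$ and $w_k=(x_k-Px_k)/\delta_k$.

Otherwise, let $0<\eta\le1/(3k)$ and $\theta=\eta/k$. For $j\in J_k$, the convex set $\theta C_j+(1-\theta)S$ is closed, since $C_j$ is weakly compact. It does not contain $z_k$, since $C_j\cap F(z_k)=\emptyset$. Strict separation gives $u$ with
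$$\langle u,z_k\rangle>\theta\sup_{C_j}\langle u,\cdot\rangle+(1-\theta)\sup_S\langle u,\cdot\rangle.$$
The affine function $\psi_j=\sup_S\langle u,\cdot\rangle-\langle u,\cdot\rangle$ is thus nonnegative on $S$ and satisfies $\psi_j(z_k)<\theta\inf_{C_j}\psi_j$. Normalize it so that $\inf_{C_j}\psi_j=1$, and let $\psi=\sum_{j\in J_k}\psi_j$. Then $\psi\ge0$ on $S$, $\psi\ge1$ on each $C_j$ with $j\in J_k$, and $\psi(z_k)<\eta$.

Write $\psi(q)=\psi(z_k)+\beta\langle w_k,z_k-q\rangle$ with $\beta>0$ and $\|w_k\|=1$. Put $\delta_k=\eta/\beta$ and $x_k=z_k+2\delta_kw_k$. For $q\in S$,
$$\langle w_k,x_k-q\rangle\ge\delta_k\bigl(1+\psi(q)/\eta\bigr).$$
This gives (8) and $\delta_k\le d(x_k)\le 2\delta_k$. Finally, $\beta\ge(1-\eta)/d(z_k,C_j)$ for $j\in J_k$, so $\delta_k\to0$ as $\eta\to0$.

We make these choices successively, in such a way that
$$10k\bigl(\|x_k-z_l\|+1\bigr)\delta_l\le\delta_k^2\quad\text{whenever }k<l.\tag{9}$$

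*Step 2: nonexpansive maps.* Set $y_k=x_k-(\delta_k/k)w_k$. By (8),
$$\|x_k-q\|^2-\|y_k-q\|^2\ge\begin{cases}\delta_k^2/k&\text{for }q\in S,\\ d(x_k)^2&\text{for }q\in C_j,\ j\in J_k.\end{cases}\tag{10}$$
For any $z\in H$ we have $\langle z-Pz,x_k-Pz\rangle\le d(z)d(x_k)$. Expanding the square gives
$$\|x_k-z\|^2\ge\|x_k-Pz\|^2-d(x_k)^2.$$
Together with (10), this shows that $\|y_k-Pz\|\le\|x_k-z\|$ if $Pz\in C_j$ with $j\in J_k$. The same inequality holds for $z\in S$, by the first line of (10).

Next let $k<l$ and $q=Px_l$, so that $\|q-z_l\|\le1$. By (10) and (9),
$$\|x_k-q\|-\|y_k-q\|\ge\frac{\delta_k^2}{2k\|x_k-q\|}\ge5\delta_l.$$
Since $\|x_l-q\|\le2\delta_l$ and $\|y_l-q\|\le3\delta_l$, we obtain $\|y_k-y_l\|\le\|x_k-x_l\|$.

Hence, for each $j$, the set
$$\{(z,Pz)\mid z\in S\cup P^{-1}(C_j)\}\ \cup\ \{(x_k,y_k)\mid k\text{ such that }j\in J_k\}$$
is the graph of a nonexpansive map. Let $T_j:H\to H$ be a nonexpansive extension, and put $A_j=I-T_j$. This map is monotone and $2$-Lipschitz, and it vanishes on $S$. In particular, $\|A_j(x)\|\le2d(x)$.

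*Step 3: summation.* The map $A=A_0+\sum_{j\ge1}2^{-j}A_j$ is Lipschitz, and belongs to $\mathcal M_S$ by (3). If $Px\in C_j$, then $A_j(x)=x-Px$, and monotonicity of the other terms gives
$$\langle A(x),x-Px\rangle\ge2^{-j}d(x)^2.$$
Thus $A$ is subregular at every point of $S\setminus N$. On the other hand,
$$\frac{\|A(x_k)\|}{d(x_k)}\le d(x_k)+\frac1k+2\sum_{j\notin J_k}2^{-j}\longrightarrow0.$$
Since $(x_k)$ has cluster set $N$, we conclude that $\Sigma(A)=N$. □

We turn to the size of the constants on $\operatorname{ri}S$. If $L=H$, all moduli vanish there, so we assume that $L\ne H$. For $x$ near a point of $\operatorname{ri}S$, the vector $x-Px$ is then orthogonal to $L$, and (4) gives
$$d(\lambda x+(1-\lambda)q)\ge\lambda d(x)\quad\text{for all }q\in S,\ \lambda\in(0,1).\tag{11}$$

**Theorem 3.8.** *Suppose that $\operatorname{ri}S\ne\emptyset$ and $L\ne H$. Let $s,s'\in\operatorname{ri}S$ and $R=R(s,s')$. Then*
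$$\kappa_A(s)\le\bigl(\sqrt R+\sqrt{R-1}\bigr)^2\,\kappa_A(s')\quad\text{for all }A\in\mathcal M_S.\tag{12}$$
*For every such $S$, $s$ and $s'$, the constant is the smallest possible.*

**Proof.** We may assume that $\kappa_A(s)>0$. Fix $\eta>\sqrt{R-1}$. Choose $\lambda,\mu\in(0,1)$ and $q,q'\in S$ such that
$$s'=\lambda s+(1-\lambda)q,\qquad s=\mu s'+(1-\mu)q',\qquad\frac1{\lambda\mu}-1<\eta^2.$$
Consider a sequence of pairs $v\in A(x)$ with $x\notin S$, $x\to s$ and $d(x)/\|v\|\to\kappa_A(s)$. We omit the index.

The affine function $\varphi(z)=\langle v,x-z\rangle$ is nonnegative on $S$. Since $Px\to s\in\operatorname{ri}S$, it follows that
$$\varphi(s)\le\frac{\varphi(Px)}{m(s,Px)}\le(1+o(1))\|v\|\,d(x).$$
Also $\varphi(s)\ge\mu\varphi(s')=\mu\lambda\varphi(s)+\mu(1-\lambda)\varphi(q)$. Therefore, eventually,
$$\lambda(1-\lambda)\varphi(q)\le\lambda^2\Bigl(\frac1{\lambda\mu}-1\Bigr)\varphi(s)\le\lambda^2\eta^2\|v\|\,d(x).$$
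Let $\rho=\sqrt{1+\eta^2}-\eta$, so that $\rho^2+2\eta\rho=1$. Apply Lemma 3.5 with $t=\rho^2d(x)/\|v\|$. Using (11), we obtain $v'\in A(x')$ with $x'\to s'$ and
$$d(x')\ge\lambda(1-\eta\rho)\,d(x),\qquad\|v'\|\le\lambda(1+\eta/\rho)\|v\|.$$
As $(1-\eta\rho)/(1+\eta/\rho)=\rho^2$, this yields $\kappa_A(s')\ge\rho^2\kappa_A(s)$. Letting $\eta\downarrow\sqrt{R-1}$ proves (12).

If $R=1$, equality holds for $A=I-P$, whose modulus is $1$ on $S$. Suppose that $R>1$, and let $1<\tau<(\sqrt R+\sqrt{R-1})^2$, so that $(1+\tau)^2<4\tau R$. We construct $A\in\mathcal M_S$ with $\kappa_A(s)=1$ and $\kappa_A(s')=1/\tau$.

There are continuous affine functions $\ell,\ell'$ on $L$, nonnegative on $S$ and positive on $\operatorname{ri}S$, such that
$$\ell(s)=m(s',s)\,\ell(s'),\qquad\ell'(s')=m(s,s')\,\ell'(s).$$
Indeed, take a supporting affine function at the point where the relevant ray leaves $S$, or the constant $1$ if the ray stays in $S$. By continuity, $s$ and $s'$ have disjoint neighborhoods $U,U'\subset\operatorname{ri}S$, open in $L$, such that
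$$4\tau\,\frac{\ell(z')}{\ell(z)}\,\frac{\ell'(z)}{\ell'(z')}\ge(1+\tau)^2\quad\text{for all }z\in U,\ z'\in U'.\tag{13}$$

Write points of $H$ as $x=z+y$ with $z\in L$ and $y\in L^\perp$. For $\ell(z)>0$ define
$$V_\ell(x)=y-\frac{\|y\|^2}{\ell(z)}\nabla\ell.$$
For every $x'=z'+y'$ we then have
$$\langle V_\ell(x),x-x'\rangle=\frac{\ell(z')}{\ell(z)}\|y\|^2-\langle y,y'\rangle.\tag{14}$$
Let $V$ be the map equal to $V_\ell$ on $U+L^\perp$, to $\tau V_{\ell'}$ on $U'+L^\perp$, and to $0$ on $S$. We check that $V$ is monotone. For a pair containing a point of $S$, this is immediate from (14). For two points in the same cylinder, it follows from (14) and the inequality $\alpha\|y\|^2+\alpha^{-1}\|y'\|^2\ge2\langle y,y'\rangle$, valid for $\alpha>0$. For $z\in U$ and $z'\in U'$, (13) gives
$$\langle V(x)-V(x'),x-x'\rangle=\frac{\ell(z')}{\ell(z)}\|y\|^2+\tau\frac{\ell'(z)}{\ell'(z')}\|y'\|^2-(1+\tau)\langle y,y'\rangle\ge0.$$

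Let $B$ be a maximal monotone extension of $V$. It coincides with $V$ on the two open cylinders: if $x$ lies in one of them and $b\in B(x)$, then $\langle V(x+th)-b,h\rangle\ge0$ for every $h$ and small $t>0$, whence $b=V(x)$ by continuity. By (3), $A=A_0+B$ belongs to $\mathcal M_S$. We have $A(x)=y+O(\|y\|^2)$ near $s$ and $A(x)=\tau y+O(\|y\|^2)$ near $s'$, while $d(x)=\|y\|$ near both points. Hence $\kappa_A(s)=1$ and $\kappa_A(s')=1/\tau$. □

In particular, on $\operatorname{ri}S$ the modulus of a maximal monotone operator is identically zero, identically infinite, or positive, finite and continuous. For the growth constants of convex functions, a two-point inequality gives a complete description.

**Theorem 3.9.** *Suppose that $\operatorname{ri}S\ne\emptyset$ and $L\ne H$. A function $\gamma:\operatorname{ri}S\to[0,\infty]$ is the restriction of $\gamma_f$ for some $f\in\Gamma_S$ if and only if*
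$$\gamma(s')\ge m(s,s')\,\gamma(s)\quad\text{for all }s,s'\in\operatorname{ri}S.\tag{15}$$

**Proof.** Let $f\in\Gamma_S$ and $s'=\lambda s+(1-\lambda)q$, with $q\in S$ and $\lambda\in(0,1)$. If $x\to s$ outside $S$, then $a=\lambda x+(1-\lambda)q\to s'$. By (4) and (11), $d(a)^2/f(a)\ge\lambda\,d(x)^2/f(x)$. This proves (15) for $\gamma_f$.

Conversely, assume (15). If $\gamma$ takes the value $0$ or $\infty$, it is constant, and we take $f=d$ or $f=d^3$, respectively. Otherwise $\gamma$ is positive and finite, and it is continuous by (15).

Choose a unit vector $e\in L^\perp$ and a sequence $(s_k)$ in $\operatorname{ri}S$ that clusters at every point of $\operatorname{ri}S$. Put $\gamma_k=\gamma(s_k)$, $\delta_1=1$ and, for $n\ge2$,
$$G_n=\max\{1,\gamma_1,\dots,\gamma_{n-1}\},\qquad\delta_n=\frac{\delta_{n-1}}{(nG_n)^2}.$$
Let $f_0(x)$ be the infimum of
$$E=\sum_{k\ge1}\theta_k\delta_k^2/\gamma_k$$
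over all representations of $x$ as a finite convex combination
$$x=\theta_0q+\sum_{k\ge1}\theta_k(s_k+\delta_ke),\qquad q\in S,\tag{16}$$
with $\inf\emptyset=\infty$. The function $f_0$ is convex and nonnegative, and vanishes on $S$. Denoting its lower semicontinuous hull by $\operatorname{cl}f_0$, we obtain $f=\operatorname{cl}f_0+d^3\in\Gamma_S$.

Fix $s\in\operatorname{ri}S$. Since $f(s_k+\delta_ke)\le\delta_k^2/\gamma_k+\delta_k^3$, a subsequence with $s_k\to s$ shows that $\gamma_f(s)\ge\gamma(s)$.

For the opposite inequality, consider a representation (16) of a point $x\notin S$ close to $s$. Then $x=z+te$, where $z\in\operatorname{ri}S$ is close to $s$ and $t=\sum_{k\ge 1}\theta_k\delta_k=d(x)$. Since $z\in\theta_ks_k+(1-\theta_k)S$, (15) gives
$$\theta_k\gamma_k\le\gamma(z)\quad\text{for every }k\ge1.\tag{17}$$
Define $n$ by $\sqrt{\delta_n\delta_{n+1}}<t\le\sqrt{\delta_{n-1}\delta_n}$. Then $n\to\infty$ as $x\to s$. If $E\le t^2/\gamma(z)$, the $n$th term accounts for almost all of $t$, because
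$$\sum_{k>n}\theta_k\delta_k\le\delta_{n+1}\le\frac tn,\qquad\sum_{1\le k<n}\theta_k\delta_k\le\frac{G_nE}{\delta_{n-1}}\le\frac t{n\gamma(z)}.$$
Using (17), we obtain, for $x$ close enough to $s$,
$$E\ge\frac{(\theta_n\delta_n)^2}{\theta_n\gamma_n}\ge\Bigl(1-\frac1n-\frac1{n\gamma(z)}\Bigr)^2\frac{t^2}{\gamma(z)}.$$
The resulting lower bound on $E$ is trivially true if $E>t^2/\gamma(z)$, and it does not depend on the representation. Hence, for every $c<1/\gamma(s)$, we have $f_0\ge cd^2$ on a neighborhood of $s$. This inequality passes to $\operatorname{cl}f_0$, so $\gamma_f(s)\le\gamma(s)$. □

**Remark 3.10.** Suppose in addition that $S$ is bounded and is not a singleton. Since $m(s,0)\ge r/(r+\operatorname{diam}S)$, (15) gives
$$\gamma_f(s)\le\Bigl(1+\frac{\operatorname{diam}S}r\Bigr)\gamma_f(0)\quad\text{for all }s\in\operatorname{ri}S.$$
So the modulus of a subdifferential at one relative interior solution bounds the moduli at all the others, with a factor independent of $s$ and $f$. By the sharpness of (12), no such factor exists for maximal monotone operators, since $R(s,0)\to\infty$ as $s$ approaches the relative boundary.

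We close with an application to problems whose solution set is a polytope.

**Corollary 3.11.** *Let $S\subset\mathbb R^n$ be a polytope and let $T\subset S$.*

*(1) The singular sets $\Sigma(\partial f)$, $f\in\Gamma_S$, are exactly the unions of facets of $S$. Subregularity at all points of $T$ implies subregularity throughout $S$, for every such $\partial f$, if and only if $T$ meets every facet.*

*(2) The singular sets $\Sigma(A)$, $A\in\mathcal M_S$, are exactly the unions of faces contained in $\operatorname{bd}S$. Subregularity at all points of $T$ implies subregularity throughout $S$, for every such $A$, if and only if $T$ contains every vertex.*

**Proof.** A polytope has finitely many faces, all closed. The upper limit of a sequence of faces is therefore the union of those that occur infinitely often. The empty union is the singular set of $I-P=\nabla(d^2/2)$. The assertions now follow from Theorems 3.3 and 3.7, because each nonempty face is generated by one of its points and contains a vertex. □

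For instance, suppose that the solution set of a convex program in $\mathbb R^n$ is a simplex of positive dimension, and let $f\in\Gamma(\mathbb R^n)$ be the objective plus the indicator function of the feasible set. Any two vertices together meet every facet. If (1) holds with $\bar v=0$ at two vertices, it therefore holds at every solution. By compactness it then holds with a single constant on a neighborhood of $S$, which is the growth condition of Zhang and Treiman [13].
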